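\documentclass[aps,pre,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The smallest limit cycles of random threshold networks with integer thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a widely used threshold model of gene regulation, a node keeps its state when the sum of its inputs equals the threshold. We ask how few nodes can sustain an oscillation in a random network of this type, with $N$ nodes, $K$ inputs per node, couplings $\pm1$ and an integer threshold $h$. We prove that, with probability tending to 1 as $N\to\infty$, every attractor is a fixed point or has more than $0.7N/K^2$ nonfrozen nodes. The subextensive oscillations known from frozen and critical Boolean networks are thus absent for every $K$. The exponent 2 is exact for each integer $h$, including $h=0$. For any $L\ge2$, any $\varepsilon>0$ and sufficiently large $K$, the network has, with probability bounded away from zero as $N\to\infty$, exponentially many attractors of length $L$ with at most $N/K^{2-\varepsilon}$ nonfrozen nodes. Both results are proved for quenched networks.
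\end{abstract}
\maketitle

\section{Introduction}

A threshold network describes each of $N$ genes by a variable $\sigma_i\in\{0,1\}$. In the random ensemble considered here, every node independently chooses $K$ distinct other nodes as its inputs. The couplings $c_{ij}$ on these links are independent and equal to $\pm1$ with equal probability. With $S_i(t)=\sum_jc_{ij}\sigma_j(t)$, all nodes are updated simultaneously according to
\begin{equation}
\sigma_i(t+1)=\begin{cases}1,&S_i(t)>h,\\0,&S_i(t)<h,\\ \sigma_i(t),&S_i(t)=h.\end{cases}
\label{rule}
\end{equation}
This rule, with $h=0$, underlies the yeast cell-cycle model of Li \emph{et al.}~\cite{Li}. A node is \emph{nonfrozen} on an attractor if it changes its state there.

The number of nonfrozen nodes distinguishes the regimes of a random Boolean network. In the frozen phase, oscillations are confined to short feedback loops and a few nodes downstream of them \cite{Marcus}. In critical networks, of the order of $N^{2/3}$ nodes are nonfrozen \cite{Kaufman}, and in the chaotic phase a finite proportion is.

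Szejka, Mihaljev and Drossel \cite{Szejka} obtained the phase diagram of model (\ref{rule}) in the annealed approximation. For non-integer $h$, their simulations show all three regimes. For integer $h$ the approximation fails, and they report fixed points on one side of the transition and chaotic dynamics on the other. Za\~nudo, Aldana and Mart\'{\i}nez-Mekler \cite{Zanudo} also found anomalies at $h=0$, among them very large numbers of attractors. Both papers locate critical networks by a mean-field sensitivity, and for $h=0$ they arrive at different values of $K$.

We ask instead how small an oscillation can be when $h$ is an integer and all $2^N$ initial states are allowed. To our knowledge this has not been considered before. The answer is that it needs a finite proportion of the nodes for every $K$, and that this proportion decays as $K^{-2+o(1)}$.

The lower bound is short. It combines a property of rule (\ref{rule}) with the counting argument by which cores of random graphs are shown to be empty or extensive \cite{Luczak}; for directed cores see \cite{Pittel}. Most of the work goes into constructing attractors that attain the exponent. There we borrow the growth of successive layers, and the scale $N/K^2$, from bootstrap percolation \cite{Janson,Feige}. The layers form a ring reminiscent of a synfire chain \cite{Abeles}, and its nodes act like the C-elements of asynchronous circuits \cite{Muller}. We count frozen configurations by their overlap, as Marcus \emph{et al.}~\cite{Marcus} do for fixed points of sparse Boolean networks. The new step is to use the nodes that sit exactly at the threshold both to tune the ring and to bound the second moment of this count.

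\section{The number of nonfrozen nodes}

We take $N\to\infty$ at fixed $K$ and $h$, and write ``whp'' for ``with probability tending to 1''.

\begin{theorem}\label{gap}
Let $h$ be an integer and $\gamma<2/(eK^2)$. With probability $1-O(1/N)$, every attractor is a fixed point or has more than $\gamma N$ nonfrozen nodes.
\end{theorem}

\begin{theorem}\label{small}
Let $h$ and $L\ge2$ be integers and let $\varepsilon>0$. For every $K\ge K_0(h,L,\varepsilon)$ there is a $\kappa>0$ such that, for all large $N$, the following holds with probability at least $\kappa$. The network has at least $e^{\kappa N}$ attractors of length exactly $L$, each with at most $K^{-2+\varepsilon}N$ nonfrozen nodes.
\end{theorem}

Let $\gamma^*(h,K)$ be the supremum of those $\gamma\le1$ for which whp no attractor has between 1 and $\gamma N$ nonfrozen nodes. The two theorems give, for every fixed integer $h$,
\begin{equation}
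\gamma^*(h,K)=K^{-2+o(1)}\qquad(K\to\infty).
\label{exponent}
\end{equation}
We prove Theorem \ref{gap} in this section and Theorem \ref{small} in the next.

\subsection{The lower bound}

A nonfrozen node is switched on at some time and off at another. Its input sum therefore takes a value $\ge h+1$ and a value $\le h-1$. One input can move the sum only by 1. Hence
\begin{quote}
\emph{every nonfrozen node has at least two nonfrozen inputs.}
\end{quote}
We call this the two-input rule. Small sets that satisfy it are excluded by the following lemma, which we state in a form that can be used again later.

\begin{lemma}\label{count}
Let each of $n$ objects carry at most $k$ random pointers to these objects, independently for different objects. Suppose that for every set $X$, any two pointers of an object in $X$ both fall in $X$ with probability at most $(|X|/n)^2$. Call an object of $X$ supported if at least two of its pointers fall in $X$.

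(a) For $\gamma<2/(ek^2)$, with probability $1-O(1/n)$, no set with $1\le|X|\le\gamma n$ has all its objects supported.

(b) With probability $1-O(n^{-1/2})$, no set with $1\le|X|\le n/(11k^3)$ has at least three quarters of its objects supported.
\end{lemma}

\emph{Proof.} In a given set of size $j$, each object is supported with probability at most $k^2j^2/(2n^2)$, independently of the others. The expected numbers of offending sets of size $j$ are thus at most
\begin{align*}
\binom nj\Big(\frac{k^2j^2}{2n^2}\Big)^{j}&\le\Big(\frac{ek^2j}{2n}\Big)^j,\\
\binom nj2^j\Big(\frac{k^2j^2}{2n^2}\Big)^{3j/4}&\le\Big(\frac{\sqrt2\,e^2k^3j}{n}\Big)^{j/2},
\end{align*}
respectively. Since $\sqrt2\,e^2<11$, both brackets on the right are bounded by a constant $r<1$ in the stated ranges. The terms are then $O(jr^{j}/n)$ and $O((jr^{j}/n)^{1/2})$, and we sum over $j$. $\square$

Theorem \ref{gap} follows from part (a), with the nodes as objects and their inputs as pointers.

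\subsection{Consequences}\label{conseq}

The event used in this proof concerns the wiring alone. The bound therefore holds simultaneously for all signs of the couplings, all node-dependent integer thresholds and all update orders, if ``nonfrozen'' means changing state infinitely often. It also holds when the nodes have different numbers of inputs, bounded by $K$. So the proportion of nonfrozen nodes cannot grow continuously from zero, even if the mean connectivity is varied continuously.

Next, let $f$ nodes follow arbitrary rules. They might have non-integer thresholds or be driven by an external clock. If there are more than $4f$ nonfrozen nodes, at least three quarters of them obey the two-input rule. By Lemma \ref{count}(b), whp the number of nonfrozen nodes is at most $4f$ or larger than $N/(11K^3)$, for every choice of the $f$ nodes.

Finally, for $K\le3$ and integer $h$, whp all attractors are fixed points. Indeed, the couplings of a node allow both $S\ge h+1$ and $S\le h-1$ with probability at most $3/4$. Let $X_0$ contain all nodes, and let $X_{r+1}$ contain the nodes with such couplings and with at least two inputs in $X_r$. All nonfrozen nodes lie in every $X_r$. Neighbourhoods of fixed depth are whp trees, so the limits $x_r$ of $\E|X_r|/N$ satisfy
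\begin{equation}
x_{r+1}\le\tfrac34(3x_r^2-2x_r^3)\le\tfrac{27}{32}\,x_r .
\end{equation}
Markov's inequality and Theorem \ref{gap} give the claim as $r\to\infty$. Some lower bound on $K$ is thus needed in Theorem \ref{small}.

\section{Construction of small attractors}

For large $K$ and a state with about half of the nodes on, flipping one node affects of the order of $\sqrt K$ others. We therefore cannot simply insert an oscillator into a fixed point. On the other hand, a node has of the order of $\sqrt K$ inputs that are themselves at the threshold, and whose states are not prescribed by (\ref{rule}). This is also the order of the fluctuations of its input sum. With a probability that stays positive for large $K$, the sum can thus be tuned to $h-1$, and the node then copies two excitatory inputs that oscillate in phase.

We first carry this out in a network in which most links are cut and fed with constant random bits. Afterwards we reconnect the links.

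We may assume $\varepsilon<1/2$ and put $a=\varepsilon/2$. Choose $m$ with $m+1$ a multiple of $L$, and exponents
\begin{equation}
a=a_0<\dots<a_{m-1}=\tfrac35<a_m=1,\quad a_{l+1}<2a_l .
\end{equation}
A constant $D$, depending only on $m$, will be fixed in Sec.~\ref{osc}. Then $K$ is taken large, and $N\to\infty$ last. Until Sec.~\ref{closing}, the positive constants $C$, $\kappa$ and those in $O(\cdot)$ are independent of $K$ and $N$. Events of vanishing probability change expected numbers of nodes only by $o(N)$, and we ignore them in such estimates.

\subsection{The skeleton}

Divide the nodes into groups $V_0,\dots,V_m$ of nearly equal size. Put $n_l=\lfloor K^{a_l-2}N\rfloor$ for $l<m$, $n_m=\lfloor DN/K\rfloor$ and $n=n_0$. The layer $\Lambda_0$ consists of the first $n$ nodes of $V_0$, which we call \emph{seeds}. For $l\ge1$, the layer $\Lambda_l$ consists of the first $n_l$ nodes of $V_l$ that have exactly two inputs in $\Lambda_{l-1}$. A node has this property with probability of order $K^{2a_{l-1}-2}$. Since $a_l<2a_{l-1}$, whp all layers can be filled.

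The \emph{skeleton} $W$ consists of $\Lambda_0,\dots,\Lambda_{m-1}$ and those nodes of $\Lambda_m$ that are inputs of seeds. The \emph{skeleton links} are the links from $\Lambda_{l-1}$ to $\Lambda_l\cap W$ and from $\Lambda_m$ to $\Lambda_0$. Starting at an input of a seed in $\Lambda_m$ and following skeleton links backwards to $\Lambda_0$, we obtain a binary \emph{tree} of that seed. Its $2^m$ leaves are seeds, and we call its other nodes inner nodes. A node may occur more than once in these trees. The number of trees of a seed is asymptotically binomial with parameters $K$ and $D/K$. Let $U\subset W$ be the union of all seeds and trees.

The remaining $M=N-|W|$ nodes are \emph{outside} nodes. We write $w_v$ for the number of inputs in $W$ of an outside node $v$.

Condition on the layers and the skeleton links. The other inputs are still independent for different nodes, and their distributions are as follows.
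\begin{itemize}
\item For a node of $W$, they are uniform subject to avoiding one layer, of size at most $DN/K$.
\item The same holds for a node of $\Lambda_m\setminus W$, apart from two inputs that are uniform in $\Lambda_{m-1}$.
\item For any other node, they are unconditioned or conditioned on an event of probability at least $1/2$.
\end{itemize}
Except for the two special inputs in the second case, the joint distribution of these inputs of a node is thus at most $C$ times that of independent uniform choices. The law of large numbers now gives, whp,
\begin{equation}
\begin{gathered}
|U|=O(n),\qquad|W|=O(K^{-7/5}N),\\
\#\{v:w_v\ge1\}=O(K^{-2/5}N),\\
\textstyle\sum_v(w_v-1)^+=O(K^{-4/5}N).
\end{gathered}
\label{sizes}
\end{equation}

\subsection{The opened network}

Let $S$ be the input sum of a node whose $K$ inputs are independently on with probability $b$. Put $F(b)=\PP(S>h)$ and $p(b)=\PP(S=h)$. By the central and local limit theorems, $F(b)\to1/2$ and $p(b)\sqrt{2\pi bK}\to1$ as $K\to\infty$, uniformly on $[1/3,2/3]$. By continuity we can choose $b_*\in(1/3,2/3)$ with
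\begin{equation}
b_*\ne\tfrac12,\qquad\big|b_*-F(b_*)-\tfrac p2\big|<\tfrac p{100}.
\label{bstar}
\end{equation}
Here and below, $p=p(b_*)$. We set $b=\lfloor b_*M\rfloor/M$, which tends to $b_*$, and $q=\lfloor pK/20\rfloor$, which is of order $\sqrt K$.

A link between two outside nodes is called \emph{free}. In the \emph{opened network}, every free link $e$ is cut off from its source and receives a bit $\xi_e$ that is constant in time. The bits are independent and equal to 1 with probability $b$.

The input sum of an outside node $v$ is now confined to a set $I_v$ of $w_v+1$ consecutive integers. We call $v$ \emph{risky} if $h$ is an interior point of $I_v$, and \emph{safe} otherwise. A safe node has the default state 0 if $\max I_v\le h$, and 1 otherwise. It keeps this state whatever the skeleton does. If $I_v=\{h\}$, the node is \emph{tied} and can keep either state.

For $v$ to be risky, the sum over its free links must take one of $w_v-1$ values. Each has probability $O(K^{-1/2})$ if $w_v\le K/2$. Hence
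\begin{equation}
\PP(v\text{ risky}\mid\text{wiring})\le C(w_v-1)^+/\sqrt K ,
\label{risky}
\end{equation}
a bound that is trivial for $w_v>K/2$. By (\ref{sizes}), the expected number of risky nodes is $O(K^{-13/10}N)$.

A \emph{helper} of $u\in W$ is an outside input $v$ of $u$ that has $w_v=0$ and is an input of no other node of $W$. In the opened network, the state of a tied helper can be chosen freely and affects only $u$. We call $u$ \emph{tame} if it has at least $3q$ tied helpers with each sign of the coupling, and at most $q$ inputs that are risky or lie in $W$. The other nodes of $W$ are \emph{wild}.

Let $G_u$ be the contribution of the safe inputs, in their default states, to the input sum of $u$. We call $u$ \emph{centred} if $|G_u-h|\le q$. The helpers allow two operations.

\emph{Pinning.} Every tame node can be kept constant. If $G_u\ge h$, we switch on $q$ excitatory tied helpers. The sum then never falls below $h$, and $u$ stays in state 1. If $G_u<h$, we use $q$ inhibitory helpers and state 0.

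\emph{Tuning.} Let $u$ be tame and centred, with no risky input. Suppose that all its inputs in $W$ are pinned, except for two with coupling $+1$. The constant part of its input sum differs from $h-1$ by at most $2q+1\le3q$, so the helpers can make it exactly $h-1$. Whenever the two remaining inputs agree, $u$ takes their state in the next step.

Wild nodes are very rare. Fix $u\in W$ and condition also on the inputs of all other nodes. By (\ref{sizes}), a proportion $O(K^{-4/5})$ of the nodes lie in $W$ or have $w_v\ge2$. A proportion $O(K^{-2/5})$ lie in $W$, have $w_v\ge1$, or are inputs of $W\setminus\{u\}$. We apply binomial tail bounds to the numbers of inputs of $u$ in these two sets, and to the number of skeleton links if $u$ is a seed. Except with probability $e^{-\kappa\sqrt K}$, the node $u$ has at most $q$ inputs in the first set and at least $K/2$ helpers.

Each helper is tied and has a prescribed sign with probability $p(b)/2$, independently of the others. Since $pK/4\ge5q$, Chernoff's bound shows that $u$ is wild with probability at most $e^{-\kappa\sqrt K}$, for a smaller $\kappa$.

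Let $Y$ consist of the wild nodes and all nodes that have a wild input. The number of outputs of a node has second moment at most $K^2+K$. The Cauchy--Schwarz inequality therefore gives, again with a smaller $\kappa$,
\begin{equation}
\E|Y|\le e^{-\kappa\sqrt K}N .
\label{wild}
\end{equation}

\subsection{The oscillating nodes}\label{osc}

We now select trees that can be tuned without disturbing each other.

\subsubsection{Unwanted links}

A node $u\in U$ is \emph{clean} if
\begin{enumerate}
\item[(i)] it is neither in $Y$ nor an input of a node in $Y$;
\item[(ii)] apart from its skeleton links, it receives no link from $W$ or from a risky node;
\item[(iii)] no risky node has both $u$ and another node of $U$ as inputs.
\end{enumerate}
By (\ref{wild}), on average at most $(K+1)e^{-\kappa\sqrt K}N$ nodes violate (i). Given the layers and the skeleton links, the set of risky nodes is independent of the other inputs of $u$. So on average $O(nK\cdot K^{-13/10})$ nodes violate (ii).

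For (iii), we count the pairs of inputs in $U$ of an outside node $v$, weighted by $w_v-1$. The mean of this count is $O(K^{2a-2})$ if $v\notin\Lambda_m$. It is $O(K^{2a-6/5})$ for each of the $O(N/K)$ outside nodes in $\Lambda_m$. By (\ref{risky}), on average $O(K^{2a-5/2}N)=O(K^{a-1/2}n)$ nodes violate (iii). Altogether,
\begin{equation}
\E\,\#\{u\in U\text{ not clean}\}=O(K^{-1/4}n).
\label{clean}
\end{equation}

\subsubsection{Usable trees}

A seed is \emph{regular} if it has at most $2D$ trees and each of their inner nodes occurs only once in all the trees of all seeds. The second condition can fail only if one of these inner nodes is the source of two different skeleton links into $U$. Reveal these links layer by layer, starting from $\Lambda_m$. There are $O(n)$ of them with sources in $\Lambda_l$, and the sources are uniform. A given link thus shares its source with probability $O(n/n_l)=O(K^{a_0-a_1})$ for $l\ge1$.

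A tree \emph{works} if all its nodes, including the leaves, are centred, and all its links, including the one to its seed, have coupling $+1$. Condition on everything except the couplings of links into $W$. Then $G_u$ is a sum of at most $K$ independent signs. Since $q$ is of order $\sqrt K$, the node $u$ is centred with a probability bounded below by an absolute constant.

These events are independent of each other and of the couplings of the skeleton links. The leaves of a regular seed are distinct with probability tending to 1 as $N\to\infty$. Its trees then work independently, each with probability at least some $\beta>0$ that depends only on $m$.

A seed is \emph{good} if it is regular, if it and all inner nodes of its trees are clean, and if at least three of its trees work. One node that is not clean spoils at most one regular seed. Using (\ref{clean}), the expected proportion of seeds that are not good is at most
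\begin{equation}
\eta(D)+O(K^{a_0-a_1}+K^{-1/4}).
\label{bad}
\end{equation}
Here, $\eta(D)$ bounds the probability that the number of trees lies outside $[D/2,2D]$, plus the probability of fewer than three successes in $\lceil D/2\rceil$ trials with success probability $\beta$. It decays exponentially in $D$, uniformly in $K$.

Put $k=2^{m+1}D$. We fix $D$ so that $\eta(D)<1/(1000k^3)$, and take $K$ so large that (\ref{bad}) is below $1/(500k^3)$. With probability at least $0.9$, at most $n/(50k^3)$ seeds are not good.

\subsubsection{Closing the ring}

Let $X$ initially be the set of seeds that are not good. As long as some other seed has at least two leaves in $X$, counted over all its trees, we add it to $X$.

To control this process, we apply Lemma \ref{count}(b) to the seeds. A regular seed has its at most $k$ leaves as pointers, and the other seeds have none. Regularity does not depend on the sources of the skeleton links into $\Lambda_1$, and regular seeds use disjoint sets of nodes in $\Lambda_1$. The hypotheses of the lemma therefore hold conditionally on the layers and the other skeleton links. If $X$ reached the size $\lfloor n/(11k^3)\rfloor$, more than three quarters of its members would be supported. Whp the process stops before this.

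Each seed outside $X$ is good and has at most one leaf in $X$. It thus has two working trees whose leaves are all centred seeds outside $X$. In particular, such seeds exist. Let $A$ consist of all centred seeds outside $X$, with two such trees for each. Then $A$ meets every layer, and
\begin{equation}
|A|\le2^{m+1}n\le K^{-2+\varepsilon}N .
\end{equation}

We pin all tame nodes of $W\setminus A$. Every node of $A$ is clean, hence tame, and centred. It has two excitatory inputs in $A$ in the cyclically preceding layer. Its other inputs are safe, except that a seed also receives links from its unused trees. Their sources are clean and, by regularity, not in $A$, so they are pinned.

We can therefore tune every node of $A$. The pattern
\begin{equation}
\sigma_u(t)=1\iff t\equiv l\pmod L,\qquad u\in A\cap\Lambda_l,
\end{equation}
then solves (\ref{rule}) on $A$, because $L$ divides $m+1$. This is true whatever the wild and risky nodes do.

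Start the wild and risky nodes in any state, and let $B$ be the set of those that are nonfrozen on the resulting attractor. The nonfrozen inputs of a risky node are wild or lie in $A$, and by (iii) at most one lies in $A$. By the two-input rule, a risky node in $B$ has a wild input. Hence $B\subset Y$.

By (i), no node of $B$ has an input in $A$, so each has two inputs in $B$. By (\ref{wild}), $|Y|\le N/(2K^2)$ with probability at least $0.9$. Lemma \ref{count}(a) then whp forces $B$ to be empty.

With probability at least $0.8-o(1)$, the opened network thus has an attractor of length $L$ whose nonfrozen nodes are exactly those of $A$. In particular, all outside nodes are frozen on it.

\subsection{The number of active nodes}

Before the links are reconnected, the proportion of active outside nodes must be made equal to $b$. The \emph{reserve} $R$ consists of the outside nodes that have no link from or to $W$. By (\ref{sizes}), $|R|=(1-O(K^{-2/5}))N$. Split $R$ into halves $R_1$ and $R_2$ by node number, and let $T_i$ be the set of tied nodes in $R_i$. With $\tau=p|R|/2$, whp
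\begin{equation}
|R|\ge N/2,\qquad\big||T_i|-\tau\big|\le N^{2/3}\quad(i=1,2).
\label{reserve}
\end{equation}
The nodes of $T_1\cup T_2$ are so far in state 0. Switching them on affects nothing else in the opened network.

Write the number of active outside nodes on our attractor as $bM-j$. To estimate $j$, assign auxiliary independent bits of mean $b$ to the links from $W$ to outside nodes. This gives the outside nodes independent sums $S_v\in I_v$, each distributed as $S$. A safe node is on if $S_v>h$ and off if $S_v<h$, and the reserve nodes with $S_v=h$ are off.

The nodes not covered by these cases are risky, or lie outside $R$ and have $S_v=h$. Whp they number $O(K^{-4/5}N)$. Thus $j=(b_*-F(b_*))M+O(K^{-4/5}N)$. Since $p$ is of order $K^{-1/2}$, Eq.~(\ref{bstar}) gives
\begin{equation}
0.9\,\tau\le j\le1.1\,\tau .
\label{deficit}
\end{equation}

Let $\mathcal G$ denote the layers, the set $W$ and all links that begin or end in $W$, without their couplings. The opened network is determined by $\mathcal G$, the couplings and $\xi$. We call it \emph{favourable} if (\ref{reserve}) holds and it has an attractor of length $L$ with the following properties: at most $K^{-2+\varepsilon}N$ nodes are nonfrozen, all of them lie in $W$, the nodes of $T_1\cup T_2$ are off, and (\ref{deficit}) holds. We have shown that this has probability at least $3/4$. For each favourable network we fix one such attractor.

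We now modify this attractor at random. Choose an integer $s$ uniformly in $[0.7\tau,0.8\tau]$. Switch on $s$ uniformly chosen nodes of $T_1$ and, independently, $j-s$ uniformly chosen nodes of $T_2$. Up to $o(1)$, the proportions switched on in the two sets satisfy
\begin{equation}
0.7\le\theta_1\le0.8,\qquad0.1\le\theta_2\le0.4 .
\label{theta}
\end{equation}
Let $Q(\sigma|\xi)$ be the probability that the resulting state of the outside nodes is $\sigma$, with $Q=0$ if the opened network is not favourable. Only states with exactly $bM$ active nodes occur.

\subsection{Reconnecting the links}\label{closing}

From now on, constants may depend on $K$. With probability at least $1/2$, the data $\mathcal G$ satisfy $\PP(\text{favourable}\mid\mathcal G)\ge1/2$. We fix such a $\mathcal G$. All estimates below are uniform in it.

The construction of the skeleton made no use of the sources of the free links, beyond their being outside nodes. Given $\mathcal G$, these sources $J_e$ are therefore independent uniform outside nodes, conditioned on the event $\mathcal E$ that no node has a repeated input or is its own input. We first drop this conditioning.

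For a state $\sigma$ of the outside nodes, let $\xi^\sigma_e=\sigma_{J_e}$, and define
\begin{equation}
Z=\sum_\sigma Q(\sigma|\xi^\sigma).
\end{equation}
Here, the sum runs over the states with $bM$ active nodes. If $Q(\sigma|\xi^\sigma)>0$, every free link carries the true, constant state of its source. The corresponding attractor of the opened network is then an attractor of the original network. Different $\sigma$ give different attractors.

\subsubsection{The first moment}

For every $\sigma$ in the sum, the bits $\xi^\sigma_e$ are independent with mean $b$. Averaging over sources and couplings, we obtain
\begin{equation}
\E Z=\E\sum_\sigma Q(\sigma|\xi)=\PP(\text{favourable}\mid\mathcal G)\ge\tfrac12 .
\end{equation}
Given $\sigma$ and $\xi^\sigma$, the sources are independent and uniform among the active or among the inactive outside nodes. Both sets have at least $N/8$ elements. So $\mathcal E$ has conditional probability at least $(1-8K^2/N)^N$, and
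\begin{equation}
\E[Z\mathbf 1_{\mathcal E}]\ge\kappa_1>0 .
\label{first}
\end{equation}

\subsubsection{The second moment}

Let $\sigma$ and $\sigma'$ have overlap $x=\sum_v\sigma_v\sigma'_v$. The pairs $(\xi^\sigma_e,\xi^{\sigma'}_e)$ are independent, with probabilities
\begin{equation}
\begin{gathered}
\rho_{11}=x/M,\qquad\rho_{10}=\rho_{01}=b-x/M,\\
\rho_{00}=1-2b+x/M .
\end{gathered}
\end{equation}
Let $\PP_x$ describe the following experiment. We draw the couplings, and bits $(\xi,\xi')$ with this distribution. If both opened networks are favourable, we independently draw outputs $\sigma$ and $\sigma'$ from $Q(\cdot|\xi)$ and $Q(\cdot|\xi')$. Then
\begin{equation}
\E Z^2=\sum_x\PP_x(\text{outputs exist and have overlap }x).
\label{second}
\end{equation}
We show that every term is $O(1/N)$, because the random choice of $s$ spreads the overlap over a range of order $N$.

Let $S$ and $S'$ be the two input sums of a reserve node. Put $p_1=\PP_x(S=h,S'>h)$ and $p_2=\PP_x(S=S'=h)$, so that $p_1+p_2\le p(b)$. We claim that $p_2\ge\kappa$ uniformly in $x$ for large $N$. By continuity and compactness, it suffices to check $p_2>0$ for every distribution $\rho$ with both means equal to $b_*$.

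If $\rho_{10}=0$, then $p_2=p$. Otherwise the pairs $10$ and $01$ are both possible. For even $K$ we use these two only, each on at least $|h|$ links and on a number of links with the parity of $h$. Suitable signs then give $S=S'=h$. For odd $K$ we first put the pair $00$ or $11$ on one link, and treat the other $K-1$ links in the same way. One of these two pairs is possible because $\rho_{00}-\rho_{11}=1-2b_*\neq0$. This proves the claim.

Let $f_i$ be the proportion of nodes in $T_i$, the tied set for $\xi$, that are on in $\sigma'$. The pairs $(S,S')$ of different reserve nodes are independent. Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoeffding}, gives
\begin{equation}
f_i=(p_1+\theta_i'p_2)/p+o(1),
\end{equation}
except with probability $\exp(-\kappa N^{1/3})$. Here, $\theta'_i$ are the proportions (\ref{theta}) used for $\sigma'$. Hence $f_1$ and $f_2$ are bounded away from 0 and 1, and $f_1-f_2\ge\kappa$.

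Condition on the couplings, on $\xi$ and $\xi'$, and on such a $\sigma'$. The overlap is now a constant plus $H_1+H_2$, where $H_i$ counts the nodes chosen in $T_i$ that are on in $\sigma'$. Given $s$, the $H_i$ are independent hypergeometric variables, and their sum has mean
\begin{equation}
\mu_s=jf_2+s(f_1-f_2).
\end{equation}
All proportions involved are bounded away from 0 and 1. By Stirling's formula, each $H_i$ takes any given value with probability $O(N^{-1/2})$.

If $H_1+H_2=y$, one of the two variables deviates from its mean by at least $|y-\mu_s|/2$. We apply Hoeffding's inequality to that variable and the bound $O(N^{-1/2})$ to the other, and find
\begin{equation}
\PP(H_1+H_2=y\mid s)\le\frac C{\sqrt N}\,e^{-\kappa(y-\mu_s)^2/N}.
\end{equation}
Since $f_1-f_2\ge\kappa$, the sum of the right-hand side over $s$ is bounded uniformly in $y$. The number of possible values of $s$ is of order $N$. So each term of (\ref{second}) is $O(1/N)$, and
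\begin{equation}
\E Z^2\le C .
\label{bounded}
\end{equation}

\subsubsection{The number of attractors}

By (\ref{first}), (\ref{bounded}) and the Paley--Zygmund inequality,
\begin{equation}
\PP(Z\ge\kappa_1/2\text{ and }\mathcal E)\ge\kappa_1^2/(4C).
\end{equation}
The probability of $Z\ge\kappa_1/2$ conditional on $\mathcal E$, which is the probability in the original ensemble, is at least as large.

Each term of $Z$ is at most $\max_s\binom{|T_1|}{s}^{-1}\le e^{-\kappa N}$. The event $Z\ge\kappa_1/2$ therefore requires exponentially many nonzero terms, and each gives an attractor of the required kind. Averaging over $\mathcal G$ completes the proof of Theorem \ref{small}. $\square$

\section{Discussion}

We have determined the size of the smallest oscillations in random threshold networks with integer $h$, in the sense of Eq.~(\ref{exponent}). Both bounds come from the rule that a node at the threshold keeps its state. This rule stops a single oscillating input from being passed on, which excludes all subextensive oscillations. For large $K$, it also leaves enough freedom in the frozen nodes to support oscillations of any fixed period that attain the exponent.

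For the phase diagram of \cite{Szejka}, this means that the lines of integer $h$ differ from their surroundings in more than the position of the transition. They contain no networks that are critical in the sense of having a growing but subextensive number of nonfrozen nodes, whatever value the mean-field sensitivity takes. This agrees with the simulations of \cite{Szejka}, where attractors with few nonfrozen nodes are reported only for non-integer $h$.

Several points remain open. Theorem \ref{small} gives a probability bounded away from zero, and we have not shown that it tends to 1. Our construction needs very large $K$ and leaves the factor $K^{o(1)}$ undetermined. We do not claim that these attractors are reached from random initial states, and we have not located the transition for such states.

The yeast model \cite{Li} is neither large nor random, and some of its nodes degrade spontaneously instead of keeping their state. The two-input rule nevertheless holds for every node that follows (\ref{rule}) with an integer threshold. By Sec.~\ref{conseq}, any subextensive oscillation in a large random network must whp draw at least a quarter of its nodes from those that follow some other rule. If such a network is to contain a small genetic clock, the treatment of ties is thus an essential part of the model.

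\end{document}
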